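# The Local Distance-Based Outlier Factor on Random Curves: the Baseline 3/4 for Elliptic Diffusions and a Sharp Threshold for Brownian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

For data with a continuous density, the Local Distance-based Outlier Factor (LDOF) of a normal object tends to 1/2, whatever the dimension. We ask what the score measures when the objects are curves, so that the dimension is infinite. We use the squared Hilbert norm, $N$ independent objects and $k\ge2$ neighbours, with $N/k\to\infty$.

For uniformly elliptic diffusions in $\mathbb R^d$ with bounded drift and bounded continuous volatility, a typical path scores 3/4 in the limit, for all $d$ and all such coefficients. For Gaussian data with power-law eigenvalues and $k\to\infty$, the false-detection probability is a power of $k/N$, and we determine its exponent.

For Brownian paths with $k\to\infty$ and $\log k=o((\log N)^{1/3})$, the scores of a clean dataset fill exactly the interval $[(9-\sqrt{17})/8,\,(9+\sqrt{17})/8]$ in the limit. Top-$n$ LDOF then finds a fixed number $n$ of rescaled Brownian outliers when their variance ratio exceeds $(5+\sqrt{17})/2$, and finds none below that value. Top-$n$ KNN finds none at any fixed ratio. The exponent 1/3 in the condition on $k$ is sharp.

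## 1 Introduction

An outlier score is useful only if we know which values normal objects attain. Zhang, Hutter and Jin [1] introduced LDOF, the mean distance from an object to its $k$ nearest neighbours divided by the mean distance among those neighbours. For the squared Euclidean distance and a continuous density, they showed that the score tends to 1/2. They also bounded the probability of exceeding a threshold $c>1/2$ by $e^{-\alpha(k-2)}$. The value 1/2 is free of the dimension, and $\alpha$ stays positive as the dimension grows. They concluded that the effective dimension need not be known, although they found no universal threshold for the score.

However, trajectories and time series often have no finite dimension: each increase of the sample size resolves finer detail. It is natural to ask whether a dimension-free calibration survives for such data. We show that it is replaced by a different one.

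- For uniformly elliptic diffusions with bounded coefficients and continuous volatility, the baseline is 3/4. The score of a query Itô path measures its quadratic variation (Theorem 5).
- For Gaussian data with eigenvalues $\lambda_i\sim Ai^{-1/a}$, $0<a<1$, the baseline is $(1+a)/2$ (Theorem 7). If $k\to\infty$, the false-detection probability above the baseline is $(k/N)^{I(c)+o(1)}$, with $I$ depending only on $a$ (Theorem 9).
- For the same data, with $k\to\infty$ and $\log k\ll(\log N)^{a/(1+a)}$, the largest of all $N$ scores converges to a constant depending only on $a$. It diverges if $\log k\gg(\log N)^{a/(1+a)}$ (Theorem 10). This gives a sharp detection threshold for rescaled outliers (Theorem 11).

Earlier asymptotic studies of outlier scores treat independent coordinates in growing dimension [2] or finite local intrinsic dimension [3]. Two regimes for the angle between neighbours are known, $\pi/2$ and $\pi/3$ [4], and they correspond to LDOF values 1/2 and 1. For functional data, Hörmann and Strenger [5] showed that nearest-neighbour graphs can have rapidly growing degrees. We know of no earlier limit, tail exponent or extreme-value result for LDOF on curves.

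Our tools have several precedents. Exponential tilting is standard for Gaussian small balls [6], and balls with random centres are studied in [7, 8]. In lossy coding, the first matching codeword is known to follow a tilted law [9]. Brownian motion conditioned on a small $L^2$ norm becomes an Ornstein–Uhlenbeck process [10]. Steering towards an average of a target's future is the known solution of quadratic tracking problems [11]. What we add is the mutual geometry of the neighbours, for non-Gaussian diffusions and, in the Gaussian case, around all $N$ objects at once.

Section 2 fixes the models and Section 3 defines the quantities that govern the score. Section 4 proves the baselines and the false-detection law, and Section 5 treats top-$n$ detection. Section 6 evaluates the constants for Brownian data, and Section 7 concludes.

## 2 Problem Formulation

The dataset $X_1,\dots,X_N$ is drawn independently from a law $\mu$ on a separable Hilbert space. Let $x$ be a data object or an independent query, and let $Y_1,\dots,Y_k$ be its nearest neighbours, excluding $x$ itself. Ties are broken by independent uniform labels. As in the analysis of [1],

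$$\bar d=\frac1k\sum_j\|Y_j-x\|^2,\qquad \bar D=\frac1{k(k-1)}\sum_{j\ne j'}\|Y_j-Y_{j'}\|^2,\qquad LDOF_k(x)=\frac{\bar d}{\bar D}.$$

Throughout, $k=k_N\ge2$ and $\ell:=\log(N/k)\to\infty$. "With high probability" means with probability tending to 1. Positive constants $C,\gamma$ may change from line to line.

**Diffusion data.** The space is $L^2([0,1];\mathbb R^d)$, and $\mu$ is the law of the weak solution of $dX=b(X)\,ds+\sigma(X)\,dW$ from a fixed starting point. The drift $b$ is bounded and measurable. The matrix $\sigma$ is continuous and symmetric, with eigenvalues in a fixed compact subinterval of $(0,\infty)$.

**Gaussian data.** Here $X=\sum_i\sqrt{\lambda_i}\,\xi_ie_i$, with an orthonormal basis $(e_i)$ and independent standard normal $\xi_i$. We assume $\lambda_1\ge\lambda_2\ge\dots$ and $\lambda_i\sim Ai^{-1/a}$, where $A>0$ and $0<a<1$. Brownian motion has $a=1/2$.

Both models use the following description of the neighbours. Let $\rho$ be the distance from $x$ to its $(k+1)$-th neighbour, and let $\mathbb B(x,r)$ denote a closed ball.

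**Lemma 1 (Sampling of neighbours).** *Fix $x$. There is a random variable $U$ such that, given $U$ and $\rho$, the neighbours in random order are i.i.d. with a law $P\le\mu/U$ supported in $\mathbb B(x,\rho)$. Moreover,*

$$\Pr[U\le zk/N]\le(ez)^{k+1},\qquad \Pr[\rho>r]\le e^{-N\mu(\mathbb B(x,r))/16}\quad\text{if }N\mu(\mathbb B(x,r))\ge4k.$$

**Proof.** Order the pairs (distance, label) lexicographically and apply their distribution function. This gives $N$ or $N-1$ independent uniform variables. Let $U$ be the $(k+1)$-th smallest. Given $U$, the neighbours are independent samples conditioned on an event of probability $U$. The first inequality is a union bound over subsets of size $k+1$, and the second is the binomial Chernoff bound. ∎

## 3 Formal Definition of Scale, Offset and Exponent

This section concerns Gaussian data. For any $x$, put $x_i=\langle x,e_i\rangle$ and $\xi_i=x_i/\sqrt{\lambda_i}$.

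**Definition 2 (Effective dimension).** For $t>0$, let $w_i=\lambda_i/(\lambda_i+t)$ and $m_t=\sum_iw_i$.

**Definition 3 (Scale and offset of $x$).** With $h(w)=-\log(1-w)-w$, let

$$B_t(x)=\sum_iw_i(1-w_i)\xi_i^2,\qquad J_t(x)=\frac12\sum_i\big[w_i^2\xi_i^2+h(w_i)\big].$$

The function $t\mapsto J_t(x)$ decreases continuously from $\infty$ to $0$. The *scale* $T=T(x)$ is the solution of $J_T(x)=\ell$. The *offset* is $R(x)=B_T(x)/m_T$.

To interpret these quantities, let $Q_t$ be the law with density proportional to $e^{-\|y-x\|^2/2t}$ with respect to $\mu$. Its coordinates are independent $\mathcal N(w_ix_i,tw_i)$. Its total variance is $tm_t$, its mean is at squared distance $tB_t$ from $x$, and its relative entropy with respect to $\mu$ is $J_t$. Hence

$$\mu(dy)=\exp\Big(-J_t+\frac{\|y-x\|^2-\Delta_t}{2t}\Big)Q_t(dy),\qquad \Delta_t:=t(m_t+B_t).\tag{1}$$

As $t\to0$, dominated convergence of Riemann sums gives $m_t\sim A't^{-a}$ for some $A'>0$. For continuous $\phi$ with $|\phi(w)|\le-C\log(1-w)$, it also gives

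$$\frac1{m_t}\sum_i\phi(w_i)\to\langle\phi\rangle:=\frac{\int_0^\infty\phi\big((1+y^{1/a})^{-1}\big)\,dy}{\int_0^\infty(1+y^{1/a})^{-1}\,dy}.\tag{2}$$

Rescaling $y$ shows that $\langle w/(1+(z-1)w)\rangle=z^{a-1}$ for $z>0$. Integration and analytic continuation give $\langle\log(1+(z-1)w)\rangle=(z^a-1)/a$ for $z\in\mathbb C\setminus(-\infty,0)$. In particular,

$$\langle w^2\rangle=1-a,\qquad\langle w(1-w)\rangle=a,\qquad\langle h\rangle=1/a-1.$$

Since $\partial w_i/\partial\log t=-w_i(1-w_i)$, we have, for all $x$ and $t\le1$,

$$\Big|\frac{\partial m_t}{\partial\log t}\Big|\le m_t,\qquad\Big|\frac{\partial B_t}{\partial\log t}\Big|\le B_t,\qquad-\frac{\partial J_t}{\partial\log t}\ge\frac12\sum_iw_i^2\ge\gamma m_t.\tag{3}$$

Next let $0\le\eta\le1$ and $\theta<2+2\sqrt{1-\eta}$. Let $z_1,z_2$ be the roots of $z^2-(2-\theta)z+1-\eta$. Neither is a negative real number, so

$$\Pi(w):=1-\eta w^2-\theta w(1-w)=(1+(z_1-1)w)(1+(z_2-1)w)$$

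is positive on $[0,1)$. For $X\sim\mu$, (2) gives

$$\log\mathbb E\,e^{\eta J_t+\theta B_t/2}=\frac12\sum_i\big[\eta h(w_i)-\log\Pi(w_i)\big]=\frac{m_t}2\big(\Lambda(\eta,\theta)+o(1)\big),\tag{4}$$

where $\Lambda(\eta,\theta)=\big(2-z_1^a-z_2^a+(1-a)\eta\big)/a$. For $R>0$ set

$$\Psi(\eta,R)=\min_\theta\,[\Lambda(\eta,\theta)-\theta R].$$

The derivative $\partial_\theta\Lambda=\langle w(1-w)/\Pi\rangle$ increases strictly from $0$ to $\infty$. Indeed, for $\eta<1$ the polynomial $\Pi$ acquires a double root in $(0,1)$ at the upper limit of $\theta$, and for $\eta=1$ the derivative is $(2-\theta)^{a-1}$. So the minimiser is unique and interior, and $\Psi$ is continuous.

The function $\Psi$ increases strictly in $\eta$, because $\Lambda-\eta\langle h\rangle$ increases and the range of $\theta$ shrinks. Also $\Psi(0,R)\le0$, with equality only at $R=a$. Direct minimisation gives

$$a\,\Psi(1,R)=3-a-2aR-(1-a)R^{-a/(1-a)}.\tag{5}$$

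This concave function is positive at $R=a$ and has exactly two zeros $R_-<a<R_+$.

**Definition 4 (Critical scores and exponent).** Let $c_0=(1+a)/2$ and $c_\pm=(1+R_\pm)/2$. For $c\in[c_-,c_+]$, let $I(c)$ be the unique $\eta\in[0,1]$ with $\Psi(\eta,2c-1)=0$. For $c>c_+$, let $I(c)=1$.

The function $I$ is continuous, with $I(c_0)=0$, $I(c_\pm)=1$, and $I<1$ on $(c_-,c_+)$.

## 4 Properties of LDOF on Curves

**Baseline for diffusion data.** We first find the counterpart of the constant 1/2.

**Theorem 5 (LDOF among diffusion paths).** *Consider diffusion data. Let $x$ be an independent Itô process with the same starting point, bounded drift and $d\langle x\rangle_s=v_s\,ds$, where the matrix process $v$ is bounded. Put*

$$\Sigma=\int_0^1\operatorname{tr}\sigma(x_s)\,ds,\qquad\Gamma=\int_0^1\operatorname{tr}\big(\sigma(x_s)^{-1}v_s\big)\,ds.$$

*Then $LDOF_k(x)\to\frac12+\frac{\Gamma}{4\Sigma}$ in probability. In particular, $LDOF_k(X_1)\to\frac34$ in probability.*

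The last statement is the case $v_s=\sigma(x_s)^2$. The drift of the query does not appear in the limit, so LDOF cannot see an anomalous trend. The value 1/2 now belongs to smooth queries, which are highly atypical.

**Proof.** We show that a neighbour behaves like a diffusion steered optimally towards $x$.

We use one estimate repeatedly. Let $M$ be a continuous martingale with bounded covariance rate $V_u$. Let $G(s)=\int_0^1K(s,u)\,dM_u$, where $K$ is deterministic and $|K(s,u)|\le Ce^{-|s-u|/C\varepsilon}$. Then, for deterministic $g$,

$$\mathbb E\Big(\|G\|^2-\iint\operatorname{tr}(KV_uK^\top)\,du\,ds\Big)^2\le C\varepsilon^3,\qquad\mathbb E\langle g,G\rangle^2\le C\varepsilon^2\|g\|^2.\tag{6}$$

By Itô's formula, the first bracket is an iterated stochastic integral with kernel $2\int K(s,u')^\top K(s,u)\,ds$. This kernel is bounded by $C\varepsilon e^{-|u-u'|/C\varepsilon}$, so the Itô isometry gives the first bound. The second holds because $K$ has operator norm $O(\varepsilon)$.

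*Step 1: smoothing the query.* Let $S(s)$ be a deterministic symmetric $C^1$ matrix function with the same eigenvalue bounds as $\sigma$. For $s\ge u$, let $\varepsilon\,\partial_s\Phi(s,u)=-S(s)\Phi(s,u)$, with $\Phi(u,u)$ the identity. Then $|\Phi(s,u)|\le e^{-(s-u)/C\varepsilon}$. Define

$$f(s)=\int_s^1\Phi(u,s)^\top dx_u,\qquad p(s)=\int_0^s\Phi(s,u)\,dx_u.$$

Integration by parts defines these pathwise and shows that both tend to $0$ uniformly as $\varepsilon\to0$. They satisfy

$$df=\varepsilon^{-1}Sf\,ds-dx,\qquad dp=-\varepsilon^{-1}Sp\,ds+dx.$$

Their kernels have disjoint supports, and both $\Phi(u+\varepsilon y,u)$ and $\Phi(u,u-\varepsilon y)$ tend to $e^{-yS(u)}$. The drift of $x$ contributes $O(\varepsilon)$ to $f$ and $p$. Writing $\Gamma_S=\int\operatorname{tr}(S^{-1}v)$, we obtain from (6) that, in probability,

$$\|f\|^2/\varepsilon\to\Gamma_S/2,\qquad\|f\pm p\|^2/\varepsilon\to\Gamma_S.\tag{7}$$

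It suffices to prove the theorem along a further subsequence of any given subsequence. We may therefore assume that (7) holds almost surely for all $S$ in a countable uniformly dense family and for $\varepsilon=q/\ell$ with every rational $q>0$. Fix such a path $x$.

Given a small $\delta>0$, choose $S$ within $\delta$ of $\sigma(x_\cdot)$. Write $F\lesssim F'$ if $\limsup_N(F-F')\le\omega(\delta)$, where $\omega(\delta)\to0$ as $\delta\to0$ and $\omega$ does not depend on $S$ or $q$. Write $\approx$ if this holds in both directions. Constants in $O(\cdot)$ may depend on $x$, $\delta$ and $S$.

For a path $Y$ put $Z=Y-x-f$, and let $\Theta=\Sigma/2+\Gamma/4$. By continuity there is $\zeta>0$ such that, for small $\varepsilon$,

$$|Z_s|\le\zeta\quad\Longrightarrow\quad|\sigma(Y_s)-S(s)|\le2\delta.\tag{8}$$

*Step 2: steered paths.* Suppose that $Y_0=x_0$ and

$$dY=(-SZ/\varepsilon+r)\,ds+dM,\qquad d\langle M\rangle=\sigma(Y)^2ds,\qquad\varepsilon\,\mathbb E\|r\|^2\approx0.\tag{9}$$

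Then $\tilde Z=Z+(f+p)/2$ satisfies $d\tilde Z=(-S\tilde Z/\varepsilon+r)\,ds+dM$ and $\tilde Z_0=-f(0)/2$. With $G(s)=\int_0^s\Phi(s,u)\,dM_u$, it follows that

$$Z=-\tfrac12(f+p)+G+E,\qquad Y-x=\tfrac12(f-p)+G+E,$$

where $\|E\|^2\le C\varepsilon^2\|r\|^2+C\varepsilon|f(0)|^2$. Thus $\mathbb E\|Y-x\|^2=O(\varepsilon)$, and so $\mathbb E\int|\sigma(Y)-\sigma(x)|\to0$.

Now (6) gives $\mathbb E\big|\|G\|^2/\varepsilon-\Sigma/2\big|\approx0$. It also shows that the inner products of $G$ with $f\pm p$, and with an independent copy of $G$, are $o(\varepsilon)$ in mean. Together with (7), this yields, for an independent copy $Y'$,

$$\mathbb E\Big|\frac{\|Y-x\|^2}\varepsilon-\Theta\Big|\approx0,\qquad\mathbb E\Big|\frac{\|Y-Y'\|^2}\varepsilon-\Sigma\Big|\approx0,\qquad\frac{\mathbb E\|Z\|^2}\varepsilon\approx\Theta.\tag{10}$$

*Step 3: the radius of the neighbourhood.* Let $Q$ be obtained from $\mu$ by adding the drift $-SZ/\varepsilon$. Girsanov's theorem applies because this drift has linear growth. Then (9) holds with $r=b$, and the relative entropy is

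$$\mathrm{KL}(Q\|\mu)=\frac{\mathbb E_Q\|\sigma(Y)^{-1}SZ\|^2}{2\varepsilon^2}.$$

Here $Z-G\to0$ uniformly, and $\mathbb E|G(s)|^4=O(\varepsilon^2)$ by the Burkholder–Davis–Gundy inequality. So the times with $|Z_s|>\zeta$ contribute only $O(\varepsilon^2)$ to $\mathbb E\|Z\|^2$. By (8) and (10), $\varepsilon\,\mathrm{KL}(Q\|\mu)\approx\Theta/2$.

By (10) and Markov's inequality, there is a ball $\mathbb B=\mathbb B(x,r_0)$ with $r_0^2/\varepsilon\approx\Theta$ and $Q(\mathbb B)\approx1$. The entropy inequality $Q(\mathbb B)\log(1/\mu(\mathbb B))\le\mathrm{KL}(Q\|\mu)+\log2$ gives

$$\limsup_N\ \varepsilon\log(1/\mu(\mathbb B))\le\Theta/2+\omega(\delta).$$

Fix a rational $q$ that exceeds the right side by a positive amount less than $\delta$. Then $N\mu(\mathbb B)/k\to\infty$. By Lemma 1, with high probability $\rho\le r_0$ and $U\ge e^{-\ell}/\ell$. On this event the law $P$ of a neighbour satisfies

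$$\varepsilon\,\mathrm{KL}(P\|\mu)+\mathbb E_P\|Y-x\|^2/(2\varepsilon)\lesssim\Theta.\tag{11}$$

*Step 4: (11) implies (9).* Girsanov's theorem under finite entropy [12, Theorems 2.1 and 2.3] gives an adapted $\alpha$ such that, under $P$,

$$dY=(b+\alpha)\,ds+dM,\qquad d\langle M\rangle=\sigma(Y)^2ds,\qquad\tfrac12\mathbb E\|\sigma(Y)^{-1}\alpha\|^2\le\mathrm{KL}(P\|\mu).$$

Put $L=\frac\varepsilon2|\sigma(Y)^{-1}\alpha|^2+\frac1{2\varepsilon}|Z+f|^2$. By (11), $\mathbb E\int L\lesssim\Theta$ and $\mathbb E\|Z\|^2=O(\varepsilon)$.

Let $H=\frac12Z\cdot S^{-1}Z$. Choose a $C^2$ function $\chi$ on $[0,\infty)$ with $0\le\chi\le\delta$, $0\le\chi'\le1$, $\chi'=1$ near $0$, and $\chi'(H)=0$ whenever $|Z|>\zeta$. Write $\psi=\chi'(H)$. Since $1-\psi=O(|Z|^2)$ and $f\to0$ uniformly,

$$\mathbb E\int(1-\psi)(1+|f|^2/\varepsilon)\to0.\tag{12}$$

Apply Itô's formula to $\chi(H)$, using $dZ=(b+\alpha-Sf/\varepsilon)\,ds+dM$. The total change of $\chi(H)$ is at most $\delta$, and the martingale term has mean zero. The terms containing $b$, $S'$ or $\chi''$ are $O(|Z|+|Z|^2)$, so their expected integrals vanish in the limit. By (8) and (12), the term $\frac12\psi\operatorname{tr}(S^{-1}\sigma(Y)^2)$ has expected integral $\approx\Sigma/2$. Therefore

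$$\mathbb E\int\psi\,Z\cdot(S^{-1}\alpha-f/\varepsilon)\approx-\Sigma/2.$$

Now complete the square:

$$\frac\varepsilon2|S^{-1}\alpha|^2+\frac{|Z+f|^2}{2\varepsilon}+Z\cdot\Big(S^{-1}\alpha-\frac f\varepsilon\Big)=\frac\varepsilon2\Big|S^{-1}\alpha+\frac Z\varepsilon\Big|^2+\frac{|f|^2}{2\varepsilon}.$$

Where $\psi>0$, the first two terms sum to at most $(1+C\delta)L$, by (8). Multiply by $\psi$, integrate, and use (7) and (12). This gives

$$\frac\varepsilon2\,\mathbb E\int\psi\,|S^{-1}\alpha+Z/\varepsilon|^2+\mathbb E\int(1-\psi)L\ \lesssim\ \Theta-\frac\Sigma2-\frac\Gamma4=0.$$

At all times $\varepsilon|S^{-1}\alpha+Z/\varepsilon|^2\le C(L+|f|^2/\varepsilon)$. With (12), we conclude that $\varepsilon\,\mathbb E\|\alpha+SZ/\varepsilon\|^2\approx0$. This is (9) with $r=b+\alpha+SZ/\varepsilon$.

Thus (10) holds for the neighbours, uniformly on the event of Step 3. The quantities $\bar d/\varepsilon$ and $\bar D/\varepsilon$ are averages of the variables in (10), so they obey the same bounds for every $k$. Letting $\delta\to0$ gives $\bar d/\bar D\to\Theta/\Sigma$. ∎

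**Baseline for Gaussian data.** Here we can control the neighbourhoods of atypical objects too, with an exponentially small failure probability.

**Lemma 6 (Shape of a neighbourhood).** *Consider Gaussian data, and let $K,\epsilon>0$. There are $t_0,\gamma>0$, independent of $N$, $k$ and $x$, with the following property. If $t=T(x)\le t_0$ and $R=R(x)\le K$, then with probability at least $1-e^{-\gamma km_t}$,*

$$\Big|\frac{\bar d}{tm_t}-(1+R)\Big|\le\epsilon,\qquad\Big|\frac{\bar D}{tm_t}-2\Big|\le\epsilon,\qquad\frac{\rho^2}{tm_t}\le1+R+\epsilon.\tag{13}$$

In particular, the score is close to $(1+R(x))/2$.

**Proof.** Write $m=m_t$ and $s=e^\delta t$. We choose $\delta$ small and then $t_0$ small.

Under $Q_s$, the variable $\|Y-x\|^2/2s$ has mean $\Delta_s/2s$ and variance at most $V:=m_s+B_s\le Cm$. Let $r^2=\Delta_s+4s\sqrt V$. Chebyshev's inequality, (1) and (3) give

$$\mu(\mathbb B(x,r))\ge\tfrac34e^{-J_s-2\sqrt V}\ge(k/N)e^{\gamma\delta m},\qquad r^2\le\Delta_t+C\delta tm.$$

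By Lemma 1, $\rho\le r$ and $U\ge(k/N)e^{-\delta m}$, except with probability at most $2e^{-\delta km/2}$. On this event, (1) and $J_t=\ell$ imply $P\le e^{C\delta m}Q_t$. So the joint law of the neighbours is at most $e^{C\delta km}Q_t^{\otimes k}$, where $C$ does not depend on $\delta$.

Under $Q_t^{\otimes k}$ we have $\mathbb E\bar d=tm(1+R)$ and $\mathbb E\bar D=2tm$. Both $\sqrt{\bar d}$ and $\sqrt{\bar D}$ are $2\sqrt{t/k}$-Lipschitz functions of independent standard normal variables. An $L$-Lipschitz function of this kind has variance at most $L^2$, and deviates from its mean by more than $y$ with probability at most $2e^{-y^2/2L^2}$ [13].

Hence the first two bounds in (13) fail with $Q_t^{\otimes k}$-probability at most $4e^{-\gamma'km}$, where $\gamma'$ depends only on $K$ and $\epsilon$. Choose $\delta$ so that $C\delta<\min(\gamma'/2,\epsilon)$. ∎

**Theorem 7 (LDOF among Gaussian objects).** *Consider Gaussian data and a fixed $x$ with $j^{-1}\sum_{i\le j}\xi_i^2\to\tau^2<\infty$. Then $LDOF_k(x)\to(1+a\tau^2)/2$ in probability. In particular, $LDOF_k(X_1)\to c_0$ in probability.*

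As $a$ ranges over $(0,1)$, the baseline takes every value between 1/2 and 1.

**Proof.** The sequences $w_i$ and $w_i^2$ are nonincreasing in $i$. Summation by parts therefore gives $\sum_iw_i^j(\xi_i^2-\tau^2)=o(m_t)$ as $t\to0$, for $j=1,2$. By (2), $B_t/m_t\to a\tau^2$, and $J_t/m_t$ tends to a positive constant depending only on $a$ and $\tau$. Hence $m_{T(x)}\asymp\ell$ and $R(x)\to a\tau^2$, and Lemma 6 applies. For $X_1$ the law of large numbers gives $\tau=1$. ∎

**False-detection probability.** By Lemma 6, when $k$ is large a false detection comes from an unusual offset of the object itself. We now estimate how often this occurs. Put $\ell_*=\ell^{a/(1+a)}$.

**Lemma 8 (Tails of scale and offset).** *Let $X\sim\mu$ be Gaussian as above, and let $T=T(X)$.*

*(a) For $t\le1$, $\Pr[T\ge t]\le(k/N)\exp(Cm_t-t\ell/\lambda_1)$.*

*(b) Suppose $\Psi(\eta,R)<0$. Let $\mathcal E$ be the event $\{R(X)\ge R\}$ if $R>a$, and $\{R(X)\le R\}$ if $R<a$. For all $t$ below a constant, $\Pr[\mathcal E,\,T\le t]\le(k/N)^\eta e^{-\gamma m_t}$.*

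*(c) If $R_-<R<R_+$ and $\epsilon>0$, then $\Pr[|R(X)-R|<\epsilon,\ T<\epsilon]\ge(k/N)^{I((1+R)/2)+o(1)}$.*

*(d) For every $R>a$, the probability in (c) is at least $(k/N)e^{-C\ell_*}$ for large $N$.*

*The constants may depend on $\eta$ and $R$, but not on $N$ or $k$.*

**Proof.** (a) The event is $\{J_t\ge\ell\}$. Since $w_i^2/w_1\le w_i$,

$$\log\mathbb Ee^{J_t/w_1}\le\tfrac12\sum_i\big[h(w_i)/w_1-\log(1-w_i)\big]\le Cm_t.$$

Apply Markov's inequality, with $1/w_1=1+t/\lambda_1$.

(b) Let $\theta$ attain $\Psi(\eta,R)$. Then $\Lambda-\theta a\ge\Psi(\eta,a)\ge0>\Lambda-\theta R$, so $\theta$ has the sign of $R-a$. Put $t_j=te^{-j\delta}$. On $\mathcal E\cap\{t_j\le T\le t_{j-1}\}$ we have $J_{t_j}\ge\ell$. By (3), we also have $\theta B_{t_j}\ge(\theta R-C\delta)m_{t_j}$ there. By (4), this event has probability at most

$$e^{-\eta\ell}\exp\big(\tfrac12m_{t_j}(\Psi(\eta,R)+C\delta+o(1))\big).$$

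Choose $\delta$ small and sum over $j\ge1$, using $m_{t_j}\asymp m_te^{aj\delta}$.

For (c) and (d) we use a consequence of (3). If $t\to0$, $J_t=\ell+o(m_t)$ and $B_t=(R+o(1))m_t$, then $T/t\to1$ and $R(X)\to R$.

(c) Let $\eta=I((1+R)/2)<1$, and let $\theta$ attain $\Psi(\eta,R)=0$. Tilt $\mu$ by $e^{\eta J_t+\theta B_t/2}$. The $\xi_i$ stay independent and centred normal, with bounded variances $1/\Pi(w_i)$. So $J_t$ and $B_t$ have variances $O(m_t)$. By (2), their means are asymptotic to $\kappa m_t$ and $Rm_t$, where $\kappa=\frac12\langle w^2/\Pi+h\rangle>0$.

Choose $t$ with $\kappa m_t=\ell$. With high probability under the tilted law, $J_t=\ell+o(m_t)$ and $B_t=(R+o(1))m_t$. On that event, by (4), the density of $\mu$ with respect to the tilted law is $e^{-\eta\ell+o(\ell)}$.

(d) Choose $t$ with $2t\ell/\lambda_1=(R-a)m_t$, so that $m_t\asymp\ell_*$. Let $J'$ and $B'$ be $J_t$ and $B_t$ without their terms in $\xi_1^2$. By Chebyshev's inequality, $J'\le Cm_t$ and $B'=(a+o(1))m_t$ with high probability.

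Given such values, the event $\ell\le J_t\le\ell+1$ asks that $\xi_1^2/2$ lie in an interval of length at least 1, located at $\ell+O(m_t)$. Its probability is at least $e^{-\ell-Cm_t}$. On this event,

$$B_t=B'+(1+o(1))\,2t\ell/\lambda_1=(R+o(1))m_t.\qquad∎$$

**Theorem 9 (False-detection probability).** *Consider Gaussian data, and let $k\to\infty$. For every $c>c_0$,*

$$\Pr[LDOF_k(X_1)>c]=(k/N)^{I(c)+o(1)}.$$

*The same formula holds for $\Pr[LDOF_k(X_1)<c]$ when $c_-<c<c_0$.*

In finite dimension, the bound of [1] improves exponentially with $k$. Here the exponent $I(c)\log(N/k)$ deteriorates as $k$ grows. No bound of the form $e^{-\alpha k}$ can hold once $k/\log N\to\infty$.

**Proof.** Fix $K$ and $\epsilon$, and take $t_0\le1$ from Lemma 6. Split the range of $T$ at the points $t_j=t_0e^{-j}$. Lemmas 6 and 8(a), together with (3), give for $X_1$

$$\Pr[T\le t_0,\ R(X_1)\le K,\ (13)\text{ fails}]\le\frac kN\sum_{j\ge1}e^{(C-\gamma k/e)m_{t_j}}=o(1/N).\tag{14}$$

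The last step uses $k\to\infty$.

Take $K>R_+$. By Lemma 8(a), and by Lemma 8(b) with $\eta=1$, the event that $T>t_0$ or $R(X_1)>K$ has probability $O(k/N)$. Outside an event of probability $O(k/N)$, the score is therefore within $C\epsilon$ of $(1+R(X_1))/2$. The upper bounds now follow from Lemma 8(b) and the continuity of $I$.

For the lower bounds, apply Lemma 8(c) or (d) with $R$ slightly beyond $2c-1$. On the resulting event, (13) holds with conditional probability tending to 1. ∎

## 5 Top-$n$ LDOF and Its Threshold

**How to choose $k$.** Top-$n$ LDOF reports the $n$ highest scores, so a real outlier must beat every normal object. Theorem 9 does not decide when this happens. The expected number of scores above $c>c_+$ is $k(N/k)^{o(1)}$, and the answer depends on the lower-order factor.

**Theorem 10 (Range of the scores in a clean dataset).** *Consider Gaussian data, and let $k\to\infty$.*

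*(i) If $\log k=o((\log N)^{a/(1+a)})$, the set of all $N$ scores converges in probability to $[c_-,c_+]$ in Hausdorff distance. The number of scores in any fixed open subinterval tends to infinity in probability.*

*(ii) If $\log k/(\log N)^{a/(1+a)}\to\infty$, the number of scores above any fixed $c$ tends to infinity in probability.*

Part (i) supplies a threshold $c_+$ that depends only on $a$. It is the same for every $k$ in the stated range, which includes all powers of $\log N$. This is a precise form of the stability in $k$ observed in [1]. Part (ii) shows where that stability ends. Since $c_->1/2$, the rule of [1] that discards scores below 1/2 discards nothing in case (i), with high probability.

**Proof.** (i) Here $\ell\sim\log N$, so $\log k=o(\ell_*)$. Let $t_*=K'\ell^{-1/(1+a)}$, where $K'$ is a large constant. Then $m_{t_*}\asymp\ell_*$, and Lemma 8(a) gives

$$N\Pr[T\ge t_*]\le ke^{-\ell_*}\to0.$$

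Lemma 8(b) with $\eta=1$ gives

$$N\Pr\big[T\le t_*,\ R(X)\notin(R_--\epsilon,R_++\epsilon)\big]\le2ke^{-\gamma m_{t_*}}\to0.$$

Combine these bounds with (14). With high probability, every object satisfies (13) and has offset in $(R_--\epsilon,R_++\epsilon)$.

Conversely, let $R_-<R<R_+$. The number of objects with $|R(X_i)-R|<\epsilon$ is binomial, because $R(X_i)$ depends only on $X_i$. Its mean tends to infinity by Lemma 8(c), since $I<1$ on $(c_-,c_+)$. Apply this to a finite grid of values of $R$ and let $\epsilon\to0$.

(ii) Take $R>\max(a,2c-1)$ and a small $\epsilon$. The number of objects in the event of Lemma 8(d) is binomial, with mean at least $ke^{-C\ell_*}\to\infty$. By (14), with high probability all of them score above $c$. ∎

**Top-$n$ LDOF and top-$n$ KNN.** Top-$n$ KNN [14] ranks objects by the distance to their $k$-th neighbour, called the $k$-distance. We compare the two methods on rescaled outliers.

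**Theorem 11 (Sharp detection threshold).** *Under the assumptions of Theorem 10(i), fix $n$ and $\tau>0$. Add to the dataset $n$ independent outliers distributed as $\tau X$, where $X\sim\mu$. With high probability:*

1. *if $\tau^2>R_+/a$, top-$n$ LDOF returns exactly the $n$ outliers;*
2. *if $\tau^2<R_+/a$, top-$n$ LDOF returns none of them;*
3. *for every $\tau$, top-$n$ KNN returns none of them.*

KNN fails because some normal curves have large amplitude and are far from all others. LDOF divides by the spread of the neighbours, which for these curves is large too.

**Proof.** First compute all neighbourhoods among the clean objects only. By the proofs of Theorems 7 and 10, with high probability (13) holds for all $N+n$ objects, with bounded offsets.

Adding the outliers replaces at most $n$ neighbours of any object by points within distance $\rho$ of it. This changes $\bar d$ and $\bar D$ by $O(n\rho^2/k)=o(Tm_T)$, uniformly over the objects. So the outliers score $(1+a\tau^2)/2+o(1)$, and Theorem 10(i) still describes the clean scores. This proves the first two claims.

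For the third, note that $tm_t$ increases in $t$ and is of order $m_t^{1-1/a}$. Each outlier has $m_T\asymp\ell$, so its squared $k$-distance is at most $C\ell^{1-1/a}$.

Fix a small $u>0$ and choose $t$ with $m_t=u\ell$. We have $J_t\ge\frac12w_1^2\xi_1^2+\gamma m_t$ and $w_1\to1$. Hence

$$\Pr[T(X)\ge t]\ge e^{-(1-\gamma u+o(1))\ell}.$$

So the number of clean objects with $T\ge t$ tends to infinity. Each has squared $k$-distance at least

$$\bar d\ge\tfrac12tm_t\ge\gamma(u\ell)^{1-1/a}.$$

Since $1-1/a<0$, this exceeds $C\ell^{1-1/a}$ when $u$ is small enough. ∎

## 6 Brownian Data

For $a=1/2$ all constants have closed forms. This case includes Brownian motion in any dimension and the Brownian bridge.

Put $g=\sqrt{1-\eta}$ and $y=\sqrt{z_1}+\sqrt{z_2}=\sqrt{2-\theta+2g}$. Then

$$\Lambda-\theta R=5-g^2-2y-R(2+2g-y^2).$$

The minimum is at $y=1/R$, so $\Psi=5-g^2-2R(1+g)-1/R$. Solving $\Psi=0$ gives

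$$c_\pm=\frac{9\pm\sqrt{17}}8,\qquad I(c)=1-\Big(\sqrt{(R-1)^2+4-1/R}-R\Big)^2,$$

where $R=2c-1$ and $c\in[c_-,c_+]$.

| Score $c$ | $c_-\approx0.610$ | 0.75 | 0.9 | 1 | 1.25 | 1.5 | $c_+\approx1.640$ |
|---|---|---|---|---|---|---|---|
| Exponent $I(c)$ | 1 | 0 | 0.243 | 0.464 | 0.846 | 0.985 | 1 |

For $k\to\infty$, the natural rule $LDOF>1$ has false-detection probability $(k/N)^{2\sqrt3-3+o(1)}$. If also $\log k=o((\log N)^{1/3})$, any threshold above $c_+$ gives no false detection at all, with high probability. The critical ratio in Theorem 11 is $\tau^2=(5+\sqrt{17})/2$, that is, $\tau\approx2.136$.

## 7 Conclusion

The baseline of LDOF is universal on curves as well, but it takes a different value. It is 3/4 for uniformly elliptic diffusions with bounded coefficients and continuous volatility. For Gaussian data with power-law eigenvalues and $k\to\infty$, we determined the false-detection exponent. We also found the limiting range of all scores, the order of $\log k$ at which that range ceases to be bounded, and the top-$n$ threshold for rescaled outliers.

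The results are asymptotic, and we report no experiments. The effective dimension around a typical object grows only like $\log(N/k)$, so convergence may be slow. The extreme scores for fixed $k$, and for diffusions with non-constant volatility, remain open.
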